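# A Coupling Proof for the Optimal Combination of Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms share one processor, and each problem instance is solvable by exactly one of them. The shares may change at discrete times up to a horizon, and then stay fixed. Petrik's main theorem states that an optimal policy of a Markov Decision Process (MDP) yields a schedule of least expected solution time. We give a short coupling proof, which uses neither posterior probabilities nor a value recursion. For arbitrary running times, the published MDP needs two corrections: the algorithms' chances of success must be added, and unequal shares must be allowed. We prove the corrected theorem and show that neither correction can be omitted. When all finite running times are multiples of the time step, we also prove the theorem with the published actions and transition formula.

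## 1 Introduction

Solvers for a hard problem often succeed on different inputs. For example, local search may quickly satisfy a formula, but it cannot refute one. When the kind of input is unknown, it is natural to run several solvers together, and one must decide how to divide the processor among them.

Petrik [1] solved this problem for constant shares by a square-root rule. His main result, Theorem 3 of [1], reduces the problem for changing shares to an MDP. Its proof first calculates, by Bayes' rule, how likely each solver is to be the right one. It then introduces two functions, a conditional expected time and a recursively defined value, and identifies them by reverse induction.

Petrik and Zilberstein [2] and Sayag, Fine and Mansour [3] later studied optimal schedules that run one algorithm at a time. The simplest earlier treatment we know is the shortest-path formulation of Streeter, Golovin and Smith [4]. It writes the expected time as a sum of probabilities that the instance is still unsolved. Finkelstein, Markovitch and Rivlin [5] used the corresponding integral for independent running times. To obtain Petrik's theorem by this route, one must also expand the value of the MDP and match it with that sum. (We describe the arguments of [2–4] from memory.)

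Our proof needs neither expansion. We observe that *the record of the computation on a random instance is itself a run of the MDP*. The reward and the solution time can then be compared on one probability space. Coupling is a standard device [6], and the states and rewards are Petrik's. Our contribution is the shorter argument, together with an account of the corrections that the statement needs.

Section 2 fixes the framework. Section 3 derives the static rule, which supplies the terminal reward. The main proof is in Section 4.2 and relies on no result of [1]. Sections 4.4 and 5 concern the uncorrected MDP and are not needed for that proof.

## 2 General Framework

An instance $q$ is drawn from a probability space $Q$. The deterministic algorithms $a_1,\dots,a_n$ need times $X_1(q),\dots,X_n(q)\in(0,\infty]$ to solve it. They share a processor without overhead, and the computation ends when one of them finishes. The scheduler knows the distribution, but not the times for the instance drawn. As in both models of [1], whose labels we keep, we assume:

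- **A6** The sets $Q_i=\{X_i<\infty\}$ partition $Q$.

We also assume that $\min_i X_i$ has finite mean, since otherwise every schedule has infinite expected time.

At each moment, the processor is divided according to a *share vector* from

$$C=\Big\{r\in[0,1]^n:\ \sum_i r_i=1\Big\}.$$

Requiring the sum to equal 1 loses nothing, because handing out idle capacity delays no algorithm. An *allocation* $m=(m_1,\dots,m_n)$ lists the processor time that each algorithm has received. The instances still unsolved at $m$ form the event

$$E(m)=\{X_i>m_i\text{ for all }i\}.$$

These events shrink as $m$ grows, and $E(0)=Q$.

## 3 Static Policy

### 3.1 Static Model

Suppose that, starting from allocation $m$, the shares are a constant $c\in C$. An instance in $Q_i$ needs the further time $(X_i-m_i)^+/c_i$, where $0/0=0$ and $x/0=\infty$ for $x>0$. Counting solved instances as zero, the expected further time is

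$$W(m,c)=\sum_i\frac{w_i(m_i)}{c_i},\qquad w_i(x)=\int_{Q_i}(X_i-x)^+\,d\mathbf P .$$

### 3.2 Properties

The following argument is classical in the theory of stratified sampling [7].

**Theorem 1.** *Under A6, the minimum of $W(m,c)$ over $c\in C$ is $\big(\sum_i\sqrt{w_i(m_i)}\big)^2$. It is attained when $c_i$ is proportional to $\sqrt{w_i(m_i)}$, or at any $c$ if all these numbers vanish.*

*Proof.* Write $w_i=w_i(m_i)$. If $W(m,c)$ is finite, the Cauchy–Schwarz inequality gives

$$\Big(\sum_i\sqrt{w_i}\Big)^2=\Big(\sum_i\sqrt{w_i/c_i}\,\sqrt{c_i}\Big)^2\le W(m,c).$$

The stated shares give equality. □

The case $m=0$ gives Theorems 1 and 2 of [1].

## 4 Dynamic Policy

### 4.1 Dynamic Model

We take the time step $\Delta t$ as the unit of time, and write $N$ for the horizon $t_s$ of [1].

- **A7** For $k=0,\dots,N-1$, a solution found during $(k,k+1]$ is charged time $k$.
- **A8** During that interval, the shares are a fixed vector $r^k\in C$.
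- **A9** After time $N$, the shares are a fixed vector $c\in C$, called the *tail*.

The endpoints in A7 follow the displayed definition of solution time in Section 4.1 of [1]. Time after the horizon is not rounded, in agreement with the terminal reward used there.

A schedule thus passes through the allocations $m^0=0$ and $m^{k+1}=m^k+r^k$. Let $G(q)$ be the time charged for $q$. The objective is to minimize $T=\mathbf E[G]$.

For a nonempty set $D\subseteq C$, a *$D$-schedule* has $r^0,\dots,r^{N-1}\in D$ and an arbitrary tail. The choice $D=C$ gives the whole dynamic model.

### 4.2 Properties

The process $\mathrm{MDP}(D)$ starts at $0$. Its states are the allocations $m$ whose sum $|m|$ is in $\{0,\dots,N\}$, together with final states $f(m)$ for $|m|<N$.

At a state $m$ with $|m|<N$, the actions are the vectors $r\in D$. Action $r$ leads to $m+r$ with probability

$$\mathbf P[E(m+r)\mid E(m)], \tag{1}$$

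and to $f(m)$ otherwise. A reward is paid only when the process ends. It ends at $f(m)$ with reward $-|m|$, or at an allocation $m$ of sum $N$ with reward $-M(m)$, where

$$M(m)=N+\frac{\big(\sum_i\sqrt{w_i(m_i)}\big)^2}{\mathbf P[E(m)]}.$$

By Theorem 1, $M(m)$ is the expected solution time under the best tail, given $E(m)$. If $\mathbf P[E(m)]=0$, we set (1) to zero and $M(m)=N$.

A policy assigns an action to each state that has actions. It is optimal if it maximizes the expected reward from $0$. Every action has only one successor that is an allocation, so a policy determines a single path $m^0,\dots,m^N$. The schedule *based on* the policy uses the actions along this path, followed by the tail that Theorem 1 gives at $m^N$.

**Theorem 2 (Theorem 3 of [1], corrected).** *Assume A6–A9, and let $D\subseteq C$ be nonempty. The expected reward of any policy of $\mathrm{MDP}(D)$ is $-T$, where $T$ is the expected time of the schedule based on it. The schedule based on an optimal policy is optimal among all $D$-schedules. In particular, for $D=C$ it is optimal for the dynamic model.*

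*Proof.* Fix a policy, draw $q$, and run the schedule based on the policy. At each time $k=0,\dots,N$ at which $q$ is unsolved, record $m^k$. If $k<N$ and $q$ is solved in the next interval, record $f(m^k)$ and stop.

The record begins with $m^0,\dots,m^k$ exactly when $q\in E(m^k)$. Given this history, its next entry is therefore $m^{k+1}$ with probability (1), and $f(m^k)$ otherwise. So the record is a run of the MDP. If it ends at $f(m^k)$, its reward is $-k=-G(q)$. If it ends at $m^N$, its reward is $-M(m^N)$, the conditional mean of $-G$ on that event. Hence the expected reward is $-T$.

Any $D$-schedule agrees up to time $N$ with some policy, because the allocations on its path are distinct. The schedule based on that policy is at least as fast, since it uses the best tail. Maximizing the expected reward thus minimizes $T$ over all $D$-schedules. □

Assumption A6 enters only through the formula for the best tail. If A6 is dropped, or time is also rounded after the horizon, the same proof applies once $M$ and the tail are defined by a best constant continuation in that model.

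### 4.3 Scheduling Algorithm

If $D$ is finite, the reachable part of the MDP is finite and acyclic. Backward dynamic programming then finds an optimal policy, as in [1]. The transition (1) is simply the ratio $\mathbf P[E(m+r)]/\mathbf P[E(m)]$.

An optimal policy also exists for every closed $D$, including $C$. Counting the times $1,\dots,N$ at which an instance is unsolved gives

$$T=\sum_{k=1}^N\mathbf P[E(m^k)]+W(m^N,c). \tag{2}$$

The function $m\mapsto\mathbf P[E(m)]$ is lower semicontinuous by Fatou's lemma, and $\min_c W(m,c)$ is continuous by Theorem 1. The expected time with the best tail therefore attains its minimum on the compact set $D^N$.

### 4.4 The Published Process

We read the process of [1] with the endpoint convention of A7, without the empty action, and with terminal reward $-M$. (The minus sign is missing in print.) Two substantive differences from $\mathrm{MDP}(C)$ remain.

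First, each action divides the processor *equally* among a subset of the algorithms. Second, the probability (1) is replaced by

$$\prod_i(1-h_i),\qquad h_i=\mathbf P[X_i\le m_i+r_i\mid E(m)]. \tag{3}$$

We again use zero if $\mathbf P[E(m)]=0$, and we call the result the *published process*.

The product (3) would be exact for independent running times, as in [5]. Under A6 the successes are disjoint, so (1) equals $1-\sum_i h_i$. The two formulas agree when only one algorithm runs.

Section 5 shows that either difference can destroy optimality. Both are harmless when the finite running times are multiples of the time step, as we now prove.

Call a schedule *switching* if it runs a single algorithm in each interval before $N$. Related comparisons between sharing and switching appear in [3,5], and ordering work by its completion time is a standard technique [8]. Here we must also account for the tail.

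**Lemma 1.** *Assume A6–A9, and let all finite running times be integers. For every schedule, there is a switching schedule with no greater expected time.*

*Proof.* We may assume that $T<\infty$. We keep the tail $c$ and show that neither part of (2) increases.

Cut the work of each algorithm into consecutive unit pieces. List the pieces completed by time $N$ in order of completion, and run the $j$th piece in the $j$th interval. The given schedule completes at most $k$ pieces by time $k$, so the new allocation at time $k$ is at least $\lfloor m^k\rfloor$ in every coordinate. By integrality, $E(\lfloor m^k\rfloor)=E(m^k)$. The sum in (2) therefore does not increase, however the spare intervals are used.

Let $z=\lfloor m^N\rfloor$, so that $d=N-|z|$ intervals are spare. By integrality, each $w_i$ is affine on $[z_i,z_i+1]$. If $c_i=0$, then $T<\infty$ forces $X_i\le z_i$ almost surely on $Q_i$, so $w_i$ vanishes on this interval. Thus $W(z+y,c)$ is a finite affine function of $y$ on

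$$\Big\{y\in[0,1]^n:\ \sum_i y_i=d\Big\}.$$

This set contains $m^N-z$. The function is minimized by setting $y_i=1$ on $d$ coordinates of smallest slope and $y_i=0$ elsewhere. Give one spare interval to each of these $d$ algorithms. Then the last term of (2) does not increase either. □

**Theorem 3.** *Assume A6–A9, and let all finite running times be multiples of the time step. The schedule based on an optimal policy of the published process is optimal for the dynamic model, including schedules with unequal shares.*

*Proof.* For a policy $\pi$, let $T(\pi)$ be the expected time of its schedule. Let $L(\pi)$ be its *loss*, the negative of its expected reward in the published process. If that process reaches $m^k$ with probability $p_k$, then

$$L(\pi)=\sum_{k=1}^N p_k+p_N\big(M(m^N)-N\big).$$

This expression is nondecreasing in each $p_k$. By Theorem 2, it equals $T(\pi)$ when (1) is used in place of (3). Since $\prod_i(1-h_i)\ge1-\sum_i h_i$, we obtain $L(\pi)\ge T(\pi)$, with equality if the schedule is switching.

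Now let $\pi$ be optimal, and take any schedule, with expected time $T$. By Lemma 1 and Theorem 1, some policy $\sigma$ has a switching schedule with $T(\sigma)\le T$. Therefore

$$T(\pi)\le L(\pi)\le L(\sigma)=T(\sigma)\le T. \qquad\square$$

## 5 Counterexamples

### 5.1 Setup

Both examples have two algorithms and horizon $N=1$.

Example I has two equally likely instances. Algorithm $a_1$ solves the first in time $0.2$, and $a_2$ solves the second in time $0.7$.

Example II has three instances, of probabilities $0.5$, $0.2$ and $0.3$. Algorithm $a_1$ solves the first two in times $0.4$ and $0.9$, and $a_2$ solves the third in time $0.4$.

### 5.2 Results

After each equal-share action, the unsolved instances all belong to one algorithm, which receives the whole tail. This gives Table 1. For instance, the action $(\frac12,\frac12)$ in Example II leaves only the second instance, which is charged $1.4$. Hence $T=0.2\cdot1.4$, whereas (3) gives $L=(1-0.5)(1-0.3)\cdot1.4$.

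**Table 1.** Expected time $T$ and loss $L$ in the published process.

| Action | I: $T=L$ | II: $T$ | II: $L$ |
|---|---|---|---|
| $(1,0)$ | 0.85 | 0.42 | 0.42 |
| $(0,1)$ | 0.60 | 1.08 | 1.08 |
| $(\frac12,\frac12)$ | 0.60 | 0.28 | 0.49 |

In Example I, the shares $(\frac14,\frac34)$ solve both instances in the first interval and give $T=0$. Equal shares are therefore insufficient, even with the correct transition probabilities.

In Example II, the published process selects $(1,0)$, although $(\frac12,\frac12)$ is faster. Allowing all shares while keeping (3) does not repair this. The loss is at least $0.35\cdot1.3=0.455$ when $0.4\le r_1\le0.6$, and at least $0.5$ for every other $r_1<0.9$. An optimal policy must thus take $r_1\ge0.9$. This leaves the third instance unsolved at time 1, so $T\ge0.3>0.28$.

## 6 Conclusion

With the correct transition probabilities, Petrik's MDP describes the computation itself, and his optimality theorem follows by taking an expectation. The argument covers any set of permitted shares and gives optimality among the schedules that use those shares before the horizon. The published actions and product formula can fail for arbitrary running times, but they yield an optimal schedule when the finite running times are multiples of the time step. We have not revisited the complexity and approximation bounds of [1].
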